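# Robustness of Continuous-Time ADMM to Delay Jitter under Non-Strict Convexity: A Necessary and Sufficient Condition on the Wave Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study continuous-time ADMM for convex problems that need not be strictly convex, when every scalar message has its own unknown time-varying delay and carries no time stamp. The scattering transformation handles constant delays. We ask which linear wave filters $K$ of unit DC gain make it tolerate a bounded fluctuation, or jitter, around them. Under a mild regularity condition on $K$, the answer is given by the number $\delta_*(K)=\inf_{\omega>0}(|K(j\omega)|^{-1}-1)/\omega$. We first prove that, for jitter below $\delta_*$ and arbitrary nominal delays, the algorithm approaches the optimal set whenever that set is bounded. Conversely, if $\delta_*\le0$, arbitrarily small jitter can sustain an oscillation. For a wider class of channel perturbations, $\delta_*$ is the exact threshold. Every rational filter fails the test, and the unfiltered algorithm can oscillate on two-variable linear programs. We then construct filters with infinitely many stable zeros that pass it. With proximal updates and a smaller jitter bound, these filters give convergence to the optimal solution nearest the initial guess, with residual $O(t^{-\alpha})$ for any prescribed $\alpha\in(1/2,1)$.

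**Key Words:** convex optimization, alternating direction method of multipliers, time-varying delays, passivity, wave filter.

## 1. Introduction

Continuous-time optimization algorithms are attractive for networked control because many of them are interconnections of passive systems. The scattering transformation of teleoperation [1],[2] then protects them against unknown constant delays [3]–[5]. Yamashita, Li, and Hatanaka [6] combined this transformation with the stable zeros of [7]. They obtained a continuous-time alternating direction method of multipliers (ADMM) that converges without strict convexity, even if every scalar message has a different constant delay.

Actual delays fluctuate, and the known remedies come at a price. Attenuating the waves restores passivity [8] but in general moves the equilibrium away from the optimum. Buffering [9] needs labeled packets and does nothing against unmodeled dynamics in the link. Robust stability tests [10],[11] certify a given loop, whereas an optimization algorithm must work for a whole class of costs. Asynchronous discrete-time methods [12]–[16] tolerate stale data, but they evaluate the full fixed-point operator at a stale point, use exact point–subgradient pairs, or follow a known schedule. To our knowledge, it has remained open whether a fixed linear filter can make the scattering architecture both exact and tolerant of jitter without strict convexity.

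In this paper, we determine which filters do so, within a class that contains all stable strictly proper rational filters of unit DC gain. The results are as follows.

- Jitter below $\delta_*(K)$ preserves convergence to the optimal set, provided that this set is bounded. The nominal delays are arbitrary, and the jitter may be discontinuous. The result holds for a general class of incrementally passive systems (Theorem 1).
- A filter tolerates some jitter on all such problems if and only if $\delta_*(K)>0$. If unmodeled link dynamics are also admitted, $\delta_*(K)$ is the exact threshold (Theorem 2). No rational filter has $\delta_*>0$.
- An infinite bank of first-order lags has $\delta_*>0$. For proximal updates and sufficiently small jitter, it gives a limit that does not depend on the delays and a residual $O(t^{-\alpha})$ with $\alpha$ arbitrarily close to one (Theorem 3). No filter with $\delta_*>0$ attains $O(1/t)$ uniformly over nonexpansive maps (Proposition 1).
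- The algorithm of [6], with strictly proper primal dynamics and any gains, has periodic solutions on linear programs under arbitrarily small and slow jitter (Theorem 4).

A jittering channel generates energy whichever of these filters is used, so the usual storage function argument fails. We instead measure the energy of signal increments, averaged over a heavy-tailed distribution of time lags. This is a symmetric multiplier in the spirit of Zames and Falb [17]. The new point is that one particular distribution reduces the nonlinear time-varying problem to a scalar frequency test without loss.

## 2. Problem Formulation

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_t$ for the $L^2$ norm on $[0,t]$. For a signal $\zeta$, let $\Delta_h\zeta(t):=\zeta(t)-\zeta(t-h)$.

All decision makers are collected in one system with incoming wave $y\in\mathbb R^N$, outgoing wave $v\in\mathbb R^N$, and a dissipation output $d$:

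$$\dot\chi=F(\chi,y),\qquad v=H(\chi,y),\qquad d=D(\chi,y).\tag{1}$$

The state $\chi$ is finite-dimensional, and $F,H,D$ are continuous.

**Definition 1** The system (1) is a *passive node system* if the following hold.

(N1) It has a unique solution on $[0,\infty)$ for every $\chi(0)$ and every $y\in L^2_{\rm loc}$.

(N2) For all $(\chi,y)$ and $(\chi',y')$, with primes marking values at the latter,

$$2\langle\chi-\chi',F-F'\rangle\le|y-y'|^2-|H-H'|^2-|D-D'|^2.\tag{2}$$

(N3) The equilibrium set $\mathcal E:=\{(\chi,y)\mid F=0,\ H=y\}$ is nonempty, and $D=0$ on it.

(N4) Each entry of $\chi$, or else its time derivative, is a linear function of $(y,v,d)$.

The state may be absent. Thus every nonexpansive map $v=H(y)$ with a fixed point is a passive node system with $D=0$.

### 2.2 Convex Optimization Problem and Continuous-Time ADMM

Following [6], we consider

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax=b,\tag{3}$$

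where $x\in\mathbb R^n$. An agent knows $f$ and $g$, and a coordinator knows $A$ and $b$.

**Assumption 1** The function $f$ and the entries of $g$ are convex with locally Lipschitz gradients. The rows of $A$ are independent, some $x$ satisfies $g(x)<0$ and $Ax=b$, and the optimal set $X^*$ is nonempty.

The agent holds a point $p_a$ and a multiplier $q_a$, and the coordinator holds $p_c$ and $q_c$. The scattering transformation relates them to $y=(y_a,y_c)$ and $v=(v_a,v_c)$ by

$$y_a=p_a-q_a,\quad v_c=p_a+q_a,\qquad y_c=p_c+q_c,\quad v_a=p_c-q_c.\tag{4}$$

The subscript of a wave names its receiver. An ideal channel $y=v$ gives $p_a=p_c$ and $q_a=q_c$.

We treat two forms of ADMM. The *gradient form* is the algorithm of [6] without the optional feedthrough in the primal dynamics:

$$\begin{aligned}
\dot\xi_{il}&=-a_{il}\xi_{il}-c_{il}[\nabla f(x)+\nabla g(x)\lambda^++q_a]_i,& x_i&=\textstyle\sum_{l=1}^{n_i}\xi_{il},\\
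\dot\lambda&=\kappa_1(\lambda^+-\lambda),&\lambda^+&=\max(0,\lambda+\beta g(x)),\\
\dot\mu&=\kappa_2(x-p_a),& q_a&=\mu+\rho(x-p_a),\\
\dot z&=\kappa_3\big(p_c-z+(I-A^\dagger A)q_c\big),& p_c&=z-A^\dagger(Az-b).
\end{aligned}\tag{5}$$

Here $A^\dagger$ is the pseudo-inverse, $0=a_{i1}<a_{i2}<\cdots$, and all other parameters are positive. The stable zeros of [6] are those of $M_i(s):=\sum_lc_{il}/(s+a_{il})$.

The *proximal form* uses the exact ADMM subproblems:

$$x=p_a=\operatorname*{arg\,min}_{g(p)\le0}\Big\{f(p)+\tfrac12|p-y_a|^2\Big\},\qquad p_c=y_c-A^\dagger(Ay_c-b).\tag{6}$$

In this form, $|y-v|^2=2|p_a-p_c|^2+2|q_a-q_c|^2$ measures the violation of the optimality conditions.

**Lemma 1** Under Assumption 1, both forms are passive node systems, after a diagonal scaling of the state. Their equilibrium waves are the pairs $y=(x-\mu,x+\mu)$, where $x\in X^*$ and $\mu$ ranges over a nonempty compact convex set independent of $x$. If $X^*$ is bounded, so is $\mathcal E$.

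*Proof.* Given in Appendix A.1. □

### 2.3 Wave Filter and Communication Channel

Each entry of $v$ passes through a scalar wave filter [2] before transmission:

$$u(t)=\int_0^\infty k(r)\,v(t-r)\,dr.\tag{7}$$

The history of $v$ on $t<0$ is any bounded measurable function. We denote the transfer function by $K$ and set $\bar k(t):=\int_t^\infty k$.

**Definition 2** A filter is *admissible* if $k$ is absolutely continuous, $k,\dot k\in L^1$, $K(0)=1$, and $t\mapsto\int_t^\infty(|k|+|\dot k|)$ belongs to $L^2$.

We say that the channel has *jitter $\delta$* if

$$y_i(t)=u_i(t-\tau_i(t)),\qquad\tau_i\le\tau_i(t)\le\tau_i+\delta,\tag{8}$$

for measurable functions $\tau_i(\cdot)$ and unknown constants $\tau_i\ge0$. This model includes sample-and-hold transmission with bounded reordering and bounded bursts of losses. We embed it in a larger class. Let $(\mathcal Du)_i(t):=u_i(t-\tau_i)$.

**Definition 3** A *$\delta$-channel* is a relation

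$$y=\mathcal Du+\Gamma\dot u+e_0\qquad(t\ge0),\tag{9}$$

where $\Gamma$ is a causal linear operator on $L^2[0,\infty)$ of norm at most $\delta$, and $e_0\in L^2$ accounts for the initial history.

Jitter $\delta$ gives a $\delta$-channel. Indeed, as in [10],

$$|y_i(t)-u_i(t-\tau_i)|^2\le\delta\int_{\tau_i}^{\tau_i+\delta}|\dot u_i(t-r)|^2dr,\tag{10}$$

and it remains to integrate in $t$. Constant delays followed by a stable rational transfer matrix $G$ with $\|(G(s)-I)/s\|_\infty\le\delta$ also form a $\delta$-channel. Lags and crosstalk are therefore covered.

Finally, we define the *margin* of the filter by

$$\delta_*=\delta_*(K):=\inf_{\omega>0}\frac{|K(j\omega)|^{-1}-1}{\omega}.\tag{11}$$

## 3. Convergence below the Margin

In this section, $K$ is admissible and $0\le\delta<\delta_*$. In particular,

$$|K(j\omega)|\,(1+\delta_*|\omega|)\le1\qquad\forall\omega\in\mathbb R.\tag{12}$$

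Let us first normalize the loop. Since $K(0)=1$, we may move an equilibrium to the origin. By Definition 2, the contribution of the history to $u$ tends to zero and belongs, with its derivative, to $L^2[0,\infty)$. Its effect on $y$ can be included in $e_0$. We therefore take the history to be zero and extend $y,v,d,u$ by zero to negative times.

The loop has a unique solution. For fixed $\chi(0)$, (2) shows that $y\mapsto v$ is causal and nonexpansive in every $\|\cdot\|_t$, hence also in the weighted norm $\|e^{-\sigma t}\cdot\|$. The function $sK(s)$ is bounded in the right half-plane, so (12) gives $|sK(s)|\le1/\delta_*$ there. One pass around the loop thus has Lipschitz constant at most $(\sigma^{-1}+\delta)/\delta_*$ in the weighted norm. This is less than one for large $\sigma$.

The next lemma is the key to the analysis.

**Lemma 2** Consider a passive node system with the filter (7) and $y=\mathcal Du+e$, where $e\in L^2_{\rm loc}$. There is a constant $C$, depending only on $|\chi(0)|$ and $\delta_*$, such that

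$$\delta_*\|\dot u\|_t\le\|e\|_t+C\qquad\forall t\ge0.\tag{13}$$

*Proof.* Consider more generally $y=\varrho\mathcal Du+e$ with $0<\varrho\le1$. We have $\|y\|_t\le\|u\|_t+\|e\|_t$, and (12) gives $\|u\|_t\le\|v\|_t$. Comparing the trajectory with the equilibrium in (2), we obtain

$$|\chi(t)|^2+\|d\|_t^2\le|\chi(0)|^2+\|e\|_t^2+2\|e\|_t\|u\|_t.\tag{14}$$

Next, compare the trajectory with the equilibrium on $[0,h]$ and with its own shift by $h$ on $[h,t]$. Adding the two inequalities gives, for $t\ge h$,

$$|\Delta_h\chi(t)|^2+\|\Delta_hv\|_t^2+\|\Delta_hd\|_t^2\le\|\Delta_hy\|_t^2+2|\chi(0)|\big(|\chi(0)|+|\chi(h)|\big).\tag{15}$$

Suppose for now that $\varrho<1$ and $e\in L^2$. Since $\|v\|_t\le\|y\|_t+|\chi(0)|$, the signals $y,v,u,\dot u$ all belong to $L^2$.

Let $\nu$ be the law of $\delta_*E_1|E_2|$, where $E_1$ is standard exponential, $E_2$ is standard Cauchy, and the two are independent. Then

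$$\int\cos(\omega h)\,\nu(dh)=\frac1{1+\delta_*|\omega|},\qquad\int\sqrt h\,\nu(dh)<\infty.$$

By Parseval's identity,

$$Q(\zeta):=\frac12\int\|\Delta_h\zeta\|^2\,\nu(dh)=\frac1{2\pi}\int m(\omega)|\hat\zeta(\omega)|^2d\omega,\qquad m(\omega):=\frac{\delta_*|\omega|}{1+\delta_*|\omega|}.$$

Put $Q_0:=\frac1{2\pi}\int\delta_*|\omega||\hat u|^2d\omega$, which is finite. We have $|\hat y|\le|\hat u|+|\hat e|$, and the Cauchy–Schwarz inequality gives $m(|\hat u|+|\hat e|)^2\le\delta_*|\omega||\hat u|^2+|\hat e|^2$. On the other hand, $|\hat v|\ge(1+\delta_*|\omega|)|\hat u|$ by (12). Hence

$$Q(y)\le Q_0+\|e\|^2,\qquad Q(v)\ge Q_0+\delta_*^2\|\dot u\|^2.$$

Let $t\to\infty$ in (15) and integrate against $\nu$. The term $Q_0$ cancels, leaving

$$\delta_*^2\|\dot u\|^2\le\|e\|^2+|\chi(0)|\Big(|\chi(0)|+\int|\chi(h)|\,\nu(dh)\Big).$$

Since $\|u\|_h\le h\|\dot u\|$, (14) gives $|\chi(h)|\le|\chi(0)|+\|e\|+\sqrt h(\|e\|+\|\dot u\|)$. Therefore

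$$\delta_*^2\|\dot u\|^2\le\|e\|^2+C'(1+\|e\|+\|\dot u\|).$$

Completing the squares yields $\delta_*\|\dot u\|\le\|e\|+C$, with $C$ independent of $\varrho$.

For general $e$, set $e$ to zero after time $t$ and let $\varrho\uparrow1$. The weighted-norm contraction above is uniform in $\varrho$. Thus $v$ and $\dot u$ converge in $L^2[0,t]$ to their values for $\varrho=1$, which by causality are those of the original loop. This proves (13). □

We can now state the first main result.

**Theorem 1** Connect a passive node system, an admissible filter, and a $\delta$-channel with $\delta<\delta_*(K)$. If $\mathcal E$ is bounded, then, for all nominal delays and all initial data,

$$\operatorname{dist}\big((\chi(t),u(t)),\mathcal E\big)\to0.$$

In particular, suppose that Assumption 1 holds, $X^*$ is bounded, and the jitter is less than $\delta_*(K)$. Then $\operatorname{dist}(x(t),X^*)\to0$ in both forms of ADMM.

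*Proof.* Apply Lemma 2 with $e=\Gamma\dot u+e_0$. It gives $(\delta_*-\delta)\|\dot u\|_t\le\|e_0\|+C$, so $\dot u,e\in L^2$. Hence $\|\Delta_hy\|\le h\|\dot u\|+2\|e\|$. By (15), the quantities $\|\Delta_hv\|$, $\|\Delta_hd\|$, and $\sup_{t\ge h}|\Delta_h\chi(t)|$ are bounded uniformly in $h\in(0,1]$.

First, we show that the state slows down. Since $\dot u\in L^2$, we have $u(t)=o(\sqrt t)$, and (14) gives $\|d\|_t^2=o(t)$. Fix $h\in(0,1]$. By (N4),

$$\int_h^t|\Delta_h\chi|^2\le C(1+\|d\|_t^2)=o(t).$$

By (2), $|\Delta_h\chi(t)|^2-\|\Delta_hy\|_t^2$ is nonincreasing for $t\ge h$. Thus $|\Delta_h\chi(t)|$ has a limit, and this limit must be zero.

Next, we compare $u$ with $v$. Let $\bar v(t):=\int_0^1v(t-h)\,dh$. Both $v-\bar v$ and $\dot{\bar v}=\Delta_1v$ belong to $L^2$, and

$$u-v=k*(v-\bar v)-(v-\bar v)-\bar k*\dot{\bar v}.$$

The first two terms belong to $L^2$. The last is a convolution of two $L^2$ functions and tends to zero. Using also $\dot u,e\in L^2$, and dominated convergence for the state, we conclude that

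$$\int_{t-1}^t\big(|\chi(r)-\chi(t)|^2+|y(r)-u(t)|^2+|v(r)-u(t)|^2\big)dr\to0.\tag{16}$$

We now identify the limit points by Minty's argument [18]. For each $(\chi',y')$, define the affine function

$$\ell'(\chi,y):=2\langle\chi'-\chi,F'\rangle+|y-H'|^2-|y-y'|^2.$$

By (2), every $\ell'$ is nonpositive on $\mathcal E$. Conversely, suppose that every $\ell'$ is nonpositive at $(\chi,y)$. The choice $(\chi',y')=(\chi,y)$ gives $H(\chi,y)=y$. The choice $(\chi+\varepsilon w,y)$ with $\varepsilon\downarrow0$ gives $\langle w,F(\chi,y)\rangle\le0$ for every $w$. Hence $\mathcal E=\bigcap\{\ell'\le0\}$.

Put $P(t):=(\chi(t),u(t))$. Integrate (2) along the trajectory over $[t-1,t]$ with $(\chi',y')$ fixed. From (16) and $\Delta_1\chi\to0$, we obtain

$$\ell'(P(t))\le o(1)\,(1+|P(t)|).$$

If $P$ were unbounded, a limit of $P(t)/|P(t)|$ would be a nonzero direction along which no $\ell'$ increases. Then $\mathcal E$ would contain a half-line, contrary to the assumption. So $P$ is bounded, and all its cluster points lie in $\mathcal E$.

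Under (8), $\dot u\in L^2$ also gives $y(t)-u(t)\to0$. The claim on ADMM now follows from Lemma 1, because $x$ is a continuous function of $(\chi,y)$. □

**Remark 1** The filtered channel is not passive in the usual sense. Take $\tau(t)=\tau+a\sin\omega t$, and let $v$ be one plus a sinusoid of amplitude $\varepsilon$, phased so that $u(t-\tau)=1+\varepsilon|K(j\omega)|\cos\omega t$. The mean of $y$ is $1+\varepsilon|K(j\omega)|J_1(a\omega)$, where $J_1$ is the Bessel function. For small $\omega$ and then small $\varepsilon$, its square exceeds the mean input power $1+\varepsilon^2/2$.

## 4. Necessity of the Margin

In this section, we show that the condition of Theorem 1 is not an artifact of the proof.

**Theorem 2** Let $K$ be admissible, and consider the proximal form.

(a) If $\delta\ge0$ and $\delta>\delta_*(K)$, there are a problem (3) with a unique solution and a time-invariant $\delta$-channel for which $x$ has a nonconstant periodic trajectory.

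(b) If $\delta_*(K)\le0$, then for every $\delta>0$ the same occurs with a pure delay channel (8) of jitter $\delta$.

Consequently, $K$ tolerates some positive jitter, for all nominal delays and all problems satisfying Assumption 1 with bounded $X^*$, if and only if $\delta_*(K)>0$. This condition fails whenever $\int_0^\infty t|k(t)|\,dt<\infty$, and in particular for rational $K$.

*Proof.* (a) There are $\omega>0$ and $\delta'\in[0,\delta]$ with

$$|K(j\omega)|\,(1+\delta'\omega)=1.\tag{17}$$

If $|K(j\omega)|<1$ for all $\omega>0$, this follows from (11). Otherwise $|K|$, which tends to zero at infinity, equals one at some $\omega>0$, and we take $\delta'=0$.

Let $n=1$ and $f=0$, with the single constraint $x=0$. Then $v=(-y_c,y_a)$. Take the channel

$$y(t)=u(t-\tau)+\delta'\,\dot u\big(t-\tau-\tfrac{\pi}{2\omega}\big).$$

At frequency $\omega$, the gain from $v$ to $y$ is $K(j\omega)(1+\delta'\omega)e^{-j\omega\tau}$. Choose $\tau\ge0$ so that it equals $-j$. Then $y=(\cos\omega t,\sin\omega t)$ is a solution, and $x=\cos\omega t$.

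(b) We can satisfy (17) with both $\delta'$ and $\delta'\omega$ arbitrarily small. This is clear if $|K|=1$ at a positive frequency. Otherwise, because $sK(s)$ is bounded, the ratio in (11) is bounded away from zero on every $[\omega_0,\infty)$ with $\omega_0>0$. The infimum zero is then approached as $\omega\to0$. Put $\varepsilon:=|K(j\omega)|^{-2}-1\le3\delta'\omega$.

Let $n=3$, and let $\Pi$ be the orthogonal projection onto the span of $(1,1,1)$. Take $f(x)=\frac12|\Pi x|^2$ with the constraint $x=0$. Then $v_c=(I-\Pi)y_a$ and $v_a=-y_c$. Borrowing third-harmonic injection from three-phase inverters [19], we set

$$y_{a,i}(t)=(1+\varepsilon)\cos\phi_i-\varepsilon\cos3\phi_i,\qquad\phi_i:=\omega t-2\pi i/3.\tag{18}$$

The third harmonic is common to all entries, so $v_{c,i}=(1+\varepsilon)\cos\phi_i$. The two filters in the round trip reduce this amplitude to one. Fix $\tau\ge\delta$, and choose the constant delay toward the coordinator so that $u_{a,i}(t-\tau)=\cos\phi_i$.

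With $c=\cos\phi$ and $s=\sin\phi$, define an angle $\Psi(\phi)$ by

$$\cos\Psi=c(1+4\varepsilon s^2),\qquad\sin\Psi=s\sqrt{1-8\varepsilon c^2-16\varepsilon^2c^2s^2}.$$

For small $\varepsilon$, it is smooth in $(\phi,\varepsilon)$ and satisfies $\Psi-\phi=O(\varepsilon)$ uniformly. Moreover, $\cos\Psi=(1+\varepsilon)\cos\phi-\varepsilon\cos3\phi$. Hence the delays $\tau+(\phi_i-\Psi(\phi_i))/\omega$ toward the agent reproduce (18) and close the loop. Their jitter is $O(\varepsilon/\omega)=O(\delta')$, which can be made smaller than $\delta$. The trajectory $x=(I+\Pi)^{-1}y_a$ is nonconstant.

The equivalence follows from (b) and Theorem 1. Finally, if $tk\in L^1$, then $K(j\omega)=1-j\omega\int tk\,dt+o(\omega)$. Thus $|K(j\omega)|=1+o(\omega)$ and $\delta_*\le0$. □

## 5. Wave Filters with Infinitely Many Stable Zeros

By Theorem 2, the attenuation of the filter must be at least of first order in $\omega$ near zero. This calls for fractional-order behavior, which goes back to Bode [20]. For $T>0$ and $\alpha\in(1/2,1]$, we take

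$$K_\alpha(s):=\sum_{l=0}^\infty\frac{w_l}{1+\theta_ls},\qquad\theta_l:=2^lT,\quad w_l:=(1-2^{-\alpha})2^{-\alpha l}.\tag{19}$$

This is a parallel connection of lags like $M_i$ in (5), with infinitely many terms. Since the residues are positive, a stable zero lies between any two consecutive poles.

**Lemma 3** The filter $K_\alpha$ is admissible, and $\delta_*(K_\alpha)\ge T/4$. For $T=1$, its tail $\bar k(t)$ lies between two positive multiples of $(1+t)^{-\alpha}$, and $0<k(t)\le C(1+t)^{-1-\alpha}$.

*Proof.* Given in Appendix A.2. □

Thus any known jitter bound $\delta$ is handled by choosing $T>4\delta$. For static node systems and $\alpha<1$, we can say much more, and $\mathcal E$ need not be bounded. Let $\bar\tau:=\max_i\tau_i+\delta$.

**Theorem 3** For every $\alpha\in(1/2,1)$ there is $c_\alpha\in(0,1/4)$ with the following property. Let $v=H(y)$ be a nonexpansive map on $\mathbb R^N$ with a fixed point. Use the filter $K_\alpha$ with a constant history $y^0$, and let the channel have jitter $\delta\le c_\alpha T$. Then $y(t)$ converges to the fixed point $y^*$ nearest to $y^0$, and

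$$|y(t)-H(y(t))|\le C\,|y^0-y^*|\,(1+t/T)^{-\alpha}\qquad\forall t\ge0,\tag{20}$$

where $C$ depends only on $\alpha$ and $\bar\tau/T$. In particular, in the proximal form under Assumption 1, $x(t)$ converges to the point of $X^*$ nearest to $(y_a^0+y_c^0)/2$.

By scaling time and translating the waves, we may take $T=1$ and $y^0=0$. Put $\gamma:=(1+\alpha)/2$. In the next lemma and the proof of the theorem, $C$ denotes constants depending only on $\alpha$ and $\bar\tau$.

The proof rests on a smoothing effect of the heavy tail. Related effects without delays are known for linear operators [21] and for fractional evolution equations [22].

**Lemma 4** The constant $c_\alpha$ can be chosen so that the following holds. Let $t_1>0$ and $B:=\sup_{[0,t_1]}|v|$. Then, for $0\le t\le t_1$,

$$\int_{t-1-\bar\tau}^t|\dot u|^2\le CB^2(1+t)^{-2\gamma},\qquad\int_{t-1}^t|u-v|^2\le CB^2(1+t)^{-2\alpha}.\tag{21}$$

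*Proof.* Given in Appendix A.3. □

*Proof of Theorem 3.* Put $R:=|y^*|$ and $a(t):=|y(t)-y^*|$. Convolutions below are taken over $[0,t]$. From (21) and (7), for $t\le t_1$,

$$|y(t)-u(t)|\le CB(1+t)^{-\gamma},\qquad u-y^*=k*(v-y^*)-\bar k\,y^*.\tag{22}$$

We first prove boundedness. Since $\gamma>\alpha$, there is $t_0$, depending only on $\alpha$ and $\bar\tau$, such that the first bound in (22) is at most $B\bar k(t)/2$ for $t\ge t_0$. We have $|y(t)|^2\le t\|\dot u\|_t^2\le Ct\|v\|_t^2$ and $|v|\le|y|+2R$. Gronwall's inequality gives $a\le CR$ on $[0,t_0]$.

Let $\bar a:=\sup_{[0,t_1]}a$. Since $|v-y^*|\le a$, we have $B\le\bar a+R$. Hence (22) yields

$$a(t)\le\bar a-\tfrac12\bar k(t)(\bar a-3R)\qquad(t_0\le t\le t_1).$$

So either $\bar a\le3R$, or $\bar a$ equals the supremum over $[0,t_0]$. In both cases $B\le CR$, independently of $t_1$.

Next, for $t\ge1$ and $r\in[t-1,t]$,

$$|y(t)-H(y(t))|\le2|y(t)-y(r)|+|y(r)-u(r)|+|u(r)-v(r)|.$$

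Averaging over $r$ and using (21) and (22) proves (20). For $t<1$, (20) follows from boundedness.

To identify the limit, we adapt the standard argument for Halpern's iteration [23]. All cluster points of $u$ are fixed points, and $y^*$ is the projection of the origin onto the closed convex fixed-point set. Hence $\limsup_t\langle-y^*,u(t)-y^*\rangle\le0$. From (22) and Jensen's inequality,

$$|u-y^*|^2\le k*a^2+2\bar k\,\langle-y^*,u-y^*\rangle.$$

Also, $a^2-|u-y^*|^2=O(t^{-\gamma})=o(\bar k)$. Thus, for every $\varepsilon>0$, there is $t_2\ge1$ such that $V:=a^2-\varepsilon$ satisfies $V\le k*V$ on $[t_2,\infty)$.

Let $\varphi(t):=t^{-\sigma}$. By Lemma 3, for small enough $\sigma>0$ and all $t\ge1$,

$$\frac{(k*\varphi)(t)}{\varphi(t)}\le1-\bar k(t)+Ct^{-\alpha}\int_0^1\frac{(1-r)^{-\sigma}-1}{r^{1+\alpha}}dr\le1-\frac{\bar k(t)}2.$$

If the supremum of $V/\varphi$ over $(0,t_1]$ is positive, it therefore equals the supremum over $(0,t_2]$, for every $t_1\ge t_2$. So $V/\varphi$ is bounded above, and $\limsup a^2\le\varepsilon$. This proves $y(t)\to y^*$.

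The last claim follows from the product structure in Lemma 1, since $(x,\mu)\mapsto(x-\mu,x+\mu)$ is $\sqrt2$ times an orthogonal map. □

Halpern's iteration, which uses time-varying weights, has a residual of order $1/t$ in the absence of delays [24]. A jitter-tolerant filter cannot reach this endpoint.

**Proposition 1** Let $K$ be admissible with $\delta_*(K)>0$, and let $y=u$. There is no constant $C$ such that $|y(t)-H(y(t))|\le C|y^0-y^*|/t$ for all $t>0$ and all nonexpansive maps $H$ with a fixed point.

*Proof.* By the Poisson inequality and (12),

$$\frac{-\log|K(\sigma)|}{\sigma}\ge\frac1\pi\int\frac{\log(1+\delta_*|\omega|)}{\sigma^2+\omega^2}d\omega\to\infty\qquad(\sigma\downarrow0).$$

Hence $0<K(\sigma)<1$ for small $\sigma$, and $(1-K(\sigma))/\sigma\to\infty$.

Suppose that $C$ exists. Take $y^0=0$ and $H(y)=(1-a)y+a$ on $\mathbb R$, with $a:=(1-K(\sigma))/2$. The residual $H(y)-y$ has the Laplace transform

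$$E(s)=\frac as\cdot\frac{1-K(s)}{1-K(s)+aK(s)}.$$

For small $\sigma$, we have $E(\sigma)\ge2a/(3\sigma)$ and $E(2\sigma)\le a/(2\sigma)$. Thus

$$\frac a{6\sigma}\le E(\sigma)-E(2\sigma)\le C\int_0^\infty\frac{e^{-\sigma t}-e^{-2\sigma t}}t\,dt=C\log2.$$

The left side is unbounded as $\sigma\downarrow0$, a contradiction. □

## 6. Application: Linear Programming and Matching

We finally turn to linear programs, the application considered in [6]. The examples in Theorem 2 use specially chosen nominal delays. Here the nominal delays are prescribed and may be arbitrarily short. Consider

$$\text{minimize }-x_2\quad\text{subject to}\quad x_2\le0,\quad x_2\cos\vartheta=x_1\sin\vartheta.\tag{23}$$

For $0<\vartheta<\pi/2$, Assumption 1 holds, and the unique primal–dual solution is $x=0$, $\lambda=1$, $\mu=0$.

**Theorem 4** Fix any parameters in (5) and any positive nominal delays $\tau_i$. Let $K\equiv1$, as in [6], or let $K$ be stable and rational with $K(0)=1$ and $|K(j\omega)|\le1$. For every $\delta>0$, there are $\vartheta\in(0,\pi/2)$ and smooth periodic delays with $|\tau_i(t)-\tau_i|\le\delta$ and $|\dot\tau_i(t)|\le\delta$ such that the gradient form for (23) has a periodic solution with nonconstant $x$.

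*Proof.* Near the equilibrium, $\lambda^+=\lambda+\beta x_2$ and the dynamics is linear. The agent satisfies $p_{a,i}=-Z_i(s)q_{a,i}$, where

$$Z_1=M_1+\frac s{\rho s+\kappa_2},\qquad Z_2=\Big(\frac1{M_2}+\beta+\frac{\kappa_1\beta}s\Big)^{-1}+\frac s{\rho s+\kappa_2}.$$

Its transfer matrix from $y_a$ to $v_c$ is $\operatorname{diag}((Z_i-1)/(Z_i+1))$. Both $1/Z_1$ and $Z_2$ vanish at $s=0$ with positive derivative. The transfer matrix of the coordinator is

$$e^{\vartheta J}\operatorname{diag}\Big(\frac{\kappa_3-s}{\kappa_3+s},\,-1\Big)e^{-\vartheta J},\qquad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Moreover, $K'(0)\le0$, because $|K|\le1$ in the right half-plane. The round trip from $y_a$ to $y_a$ with the nominal delays is therefore

$$L(s,\vartheta)=I+2\vartheta J-s\operatorname{diag}(m_1,m_2)+O(|s|^2+\vartheta^2)$$

for some $m_1,m_2>0$, and it is analytic near $(0,0)$.

Set $2\vartheta=\omega\sqrt{m_1m_2}$. For small $\epsilon=(\epsilon_1,\epsilon_2)$, let

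$$Y_1(\phi):=\sqrt{m_2}\,(\cos\phi+\epsilon_1\sin^3\phi),\qquad Y_2(\phi):=\sqrt{m_1}\,(\sin\phi+\epsilon_2\cos^3\phi).$$

The periodic response of $L$ to $Y(\omega t)$ is $U(\omega t)$, where $U=Y+\omega W$. Here $W$ contains only the first and third harmonics and is smooth in $(\omega,\epsilon)$. At $\omega=0$, it equals $\sqrt{m_1m_2}\,JY-\operatorname{diag}(m_1,m_2)Y'$, that is,

$$\begin{aligned}W_1&=-m_1\sqrt{m_2}\,(\epsilon_2\cos^3\phi+3\epsilon_1\sin^2\phi\cos\phi),\\ W_2&=m_2\sqrt{m_1}\,(\epsilon_1\sin^3\phi+3\epsilon_2\cos^2\phi\sin\phi).\end{aligned}$$

For small $(\omega,\epsilon)$, each of $Y_i$ and $U_i$ changes sign under $\phi\mapsto\phi+\pi$ and has exactly two critical points per period, both nondegenerate. The maxima of $Y_1$ and $Y_2$ are at $0$ and $\pi/2$. Hence the two functions $(\max U_i-\max Y_i)/\omega$ extend smoothly to $\omega=0$, with values $-m_1\sqrt{m_2}\,\epsilon_2$ and $m_2\sqrt{m_1}\,\epsilon_1$. The implicit function theorem provides $\epsilon=O(\omega)$ such that $\max U_i=\max Y_i$ for $i=1,2$. With this choice, $U-Y=O(\omega^2)$.

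For a trigonometric polynomial $S$ of the above kind, $1-(S/\max S)^2$ has only nondegenerate double zeros, so it has a smooth signed square root. Thus $S=(\max S)\cos\Phi_S$ for an increasing diffeomorphism $\Phi_S$ with $\Phi_S(\phi+\pi)=\Phi_S(\phi)+\pi$, depending smoothly on the coefficients of $S$. Consequently $Y_i=U_i\circ\Psi_i$, where $\Psi_i:=\Phi_{U_i}^{-1}\circ\Phi_{Y_i}$ differs from the identity by $O(\omega^2)$ in $C^1$.

Keep the delays toward the coordinator constant, and take those toward the agent as

$$\tau_i(t)=\tau_i+\big(\omega t-\Psi_i(\omega t)\big)/\omega.$$

Then $y_a=Y(\omega t)$ reproduces itself around the loop, with $\tau_i(t)-\tau_i=O(\omega)$ and $\dot\tau_i=O(\omega^2)$. For small $\omega>0$, neither $j\omega$ nor $3j\omega$ is an eigenvalue of the agent or the coordinator, so their states can be taken periodic. Scaling $Y$ down keeps the solution in the linear region. The gain from $y_{a,1}$ to $x_1$ is $M_1/(Z_1+1)$, which tends to one as $s\to0$. Hence $x$ is nonconstant. □

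In contrast, the filter (19) with $T>4\delta$ makes the same gradient form converge for every $\vartheta$ under jitter $\delta$. Theorem 1 also covers the robot–target matching program of [6, Section 5], whose feasible set is bounded. If each delay stays in an unknown window of width 20 ms, then $T=0.1$ s suffices for any number of robots and any positions. In the setting of Theorem 3, the limit is independent of the delays even when several matchings are optimal.

## 7. Conclusion

In this paper, we characterized the admissible wave filters that make scattering-based ADMM tolerate delay jitter without strict convexity. The criterion is $\delta_*(K)>0$, and $\delta_*(K)$ is the exact threshold for $\delta$-channels. Rational filters fail it, while an infinite bank of lags satisfies it. For proximal updates and small jitter, the bank also gives a delay-independent limit and a residual exponent arbitrarily close to one. We have not determined the behavior at $\delta=\delta_*$, the exact threshold for pure delays when $\delta_*>0$, or the effect of truncating the bank on a finite horizon.

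## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

Under Assumption 1, the Lagrange multipliers of (3) form a nonempty compact convex set that is the same for all $x\in X^*$ [25, §§28–29]. We represent the equality multiplier by its image $\mu\in\operatorname{range}A^\top$.

In the proximal form, $v_c=2p_a-y_a$ and $v_a=2p_c-y_c$ are reflected proximal maps, so $H$ is nonexpansive. The equation $y=v$ means $p_a=p_c=x$ and $q_a=q_c=\mu$. By (6), these are the optimality conditions of (3).

For the gradient form, we carry out an incremental version of the computation in [6]. Let $\Delta$ denote the difference between values at two points. Convexity of $g$, nonnegativity of $\lambda^+$, and firm nonexpansiveness of $\max(0,\cdot)$ give

$$\langle\Delta x,\Delta(\nabla g\,\lambda^+)\rangle\ge\langle\Delta\lambda^+,\Delta g\rangle\ge\frac{\langle\Delta\lambda,\Delta\dot\lambda\rangle}{\kappa_1\beta}+\frac{|\Delta(\lambda^+-\lambda)|^2}\beta.$$

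From (5) and the monotonicity of $\nabla f$,

$$\begin{aligned}
\sum_{i,l}\frac{\Delta\xi_{il}\Delta\dot\xi_{il}}{c_{il}}&\le-\sum_{i,l}\frac{a_{il}}{c_{il}}(\Delta\xi_{il})^2-\langle\Delta x,\Delta(\nabla g\,\lambda^+)+\Delta q_a\rangle,\\
\langle\Delta\mu,\Delta\dot\mu\rangle/\kappa_2&=\langle\Delta q_a,\Delta x-\Delta p_a\rangle-\rho|\Delta(x-p_a)|^2,\\
\langle\Delta z,\Delta\dot z\rangle/\kappa_3&=\langle\Delta p_c,\Delta q_c\rangle-|\Delta(z-p_c)|^2.
\end{aligned}$$

By (4), $|\Delta y|^2-|\Delta v|^2=4\langle\Delta p_c,\Delta q_c\rangle-4\langle\Delta p_a,\Delta q_a\rangle$. Summing these relations gives (2) with

$$|\chi|^2=2\Big(\sum_{i,l}\frac{\xi_{il}^2}{c_{il}}+\frac{|\lambda|^2}{\kappa_1\beta}+\frac{|\mu|^2}{\kappa_2}+\frac{|z|^2}{\kappa_3}\Big),\qquad d=2\Big(\sqrt{\tfrac{a_{il}}{c_{il}}}\,\xi_{il},\ \frac{\lambda^+-\lambda}{\sqrt\beta},\ \sqrt\rho\,(x-p_a),\ z-p_c\Big).$$

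The equilibrium equations reduce to $\xi_{il}=0$ for $l\ge2$, $x=p_a=p_c=z$, $q_a=q_c=\mu\in\operatorname{range}A^\top$, $\lambda^+=\lambda$, and $\nabla f+\nabla g\,\lambda+\mu=0$. These are the optimality conditions, and they imply $d=0$. This proves (N3) and the claims on $\mathcal E$.

Solving (4) gives $p_a=(y_a+\mu+\rho x)/(1+\rho)$ and $q_c=y_c-p_c$. So $F$ is a locally Lipschitz function of $\chi$ plus a linear function of $y$, and (2) excludes finite escape. This proves (N1).

Finally, $p_a,q_a,p_c,q_c$ are linear in $(y,v)$. Hence $\xi_{il}$ for $l\ge2$, $x$, $\xi_{i1}$, $\mu$, $z$, and $\dot\lambda$ are linear in $(y,v,d)$, which is (N4). □

### A.2 Proof of Lemma 3

We have $\bar k(t)=\sum_lw_le^{-t/\theta_l}$ and $k(t)=\sum_lw_l\theta_l^{-1}e^{-t/\theta_l}$. Splitting these sums where $\theta_l$ passes $t$ gives the stated bounds. Since $k$ is decreasing and $\alpha>1/2$, the filter is admissible.

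Put $x_l:=\theta_l\omega$. By Jensen's inequality,

$$|K_\alpha(j\omega)|^2\le\sum_l\frac{w_l}{1+x_l^2}=1-\ell,\qquad\ell:=\sum_lw_l\frac{x_l^2}{1+x_l^2}.$$

If $T\omega\ge1$, this gives $|K_\alpha|^{-1}\ge\sqrt{1+T^2\omega^2}\ge1+T\omega/4$.

Let $T\omega<1$. The factor $x_l^2/(1+x_l^2)$ increases with $l$, and the tails $\sum_{l\ge l_0}w_l=2^{-\alpha l_0}$ decrease with $\alpha$. So $\ell$ is smallest for $\alpha=1$, where it equals $\frac{T\omega}2\sum_lx_l/(1+x_l^2)$. Each of $[\frac12,1)$, $[1,2)$, and $[2,4)$ contains some $x_l$, so the last sum is at least $\frac25+\frac25+\frac4{17}>1$. Hence $|K_\alpha|^{-1}\ge1+\ell/2\ge1+T\omega/4$. □

### A.3 Proof of Lemma 4

All signals vanish for negative times. For a constant $L\ge1+\bar\tau$ chosen below, define

$$[\zeta]_t^2:=\int_{-\infty}^te^{-(t-r)/L}|\zeta(r)|^2dr.$$

Then $[\zeta(\cdot-h)]_t=[\zeta]_{t-h}$ and $[\mathcal D\zeta]_t\le e^{\bar\tau/2L}[\zeta]_t$. Let $\psi(t):=(1+t)^{-\gamma}$, so that $\psi(t/a)\le a^\gamma\psi(t)$ for $a\ge1$. Write $\hat h:=\max(1,h)$, and let $M$ be the least constant such that

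$$[\Delta_hv]_t\le M\psi(t/\hat h)\qquad\forall h>0,\ 0\le t\le t_1.$$

It is finite because $[\Delta_hv]_t\le2B\sqrt L$.

Write $u=\sum_lw_l\eta_l$, where the filter states satisfy

$$\theta_l\dot\eta_l=v-\eta_l=\int_0^\infty\theta_l^{-1}e^{-r/\theta_l}\Delta_rv\,dr.$$

Since $\psi(t/\hat r)\le(1+r/\theta_l)\psi(t/\theta_l)$, we obtain $[\theta_l\dot\eta_l]_t\le2M\psi(t/\theta_l)$. Summing over $l$ and using $\alpha<\gamma<1$ gives

$$[\dot u]_t\le2M\psi(t),\qquad[u-v]_t\le C_\alpha M(1+t)^{-\alpha}.\tag{A.1}$$

Here and below, $C_\alpha$ depends only on $\alpha$. It therefore suffices to prove $M\le CB$.

Choose $\Lambda$ with $\Lambda^{\gamma-1}=1/16$. Fix $h$ and $t\in[\Lambda_1\hat h,t_1]$, where $\Lambda_1\ge2$ is chosen below, and put $m:=M\psi(t/\hat h)$. Call $l$ *slow* if $\theta_l\ge\Lambda\hat h$, and *fast* otherwise. The total weight $p$ of the slow indices satisfies

$$p\ge(2\Lambda\hat h)^{-\alpha},\qquad\sum_{l\ \rm fast}w_l\theta_l\le C_\alpha p\hat h.$$

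We first estimate the filter. For slow $l$, since $t-h\ge t/2$,

$$[\Delta_h\eta_l]_t\le\int_0^h[\dot\eta_l]_{t-r}\,dr\le4(\hat h/\theta_l)^{1-\gamma}m\le m/4.$$

For fast $l$,

$$[\Delta_h\eta_l]_t\le m\int_0^t\theta_l^{-1}e^{-r/\theta_l}(1-r/t)^{-\gamma}dr\le m(1+C_\alpha\theta_l/t).$$

The last step uses $(1-r/t)^{-\gamma}\le1+2r/t$ for $r\le t/2$ and $e^{-r/\theta_l}\le e^{-t/2\theta_l}$ for $r\ge t/2$. Taking $\Lambda_1$ large in terms of $\alpha$, we get

$$[\Delta_hu]_t\le\big(1-p+C_\alpha p/\Lambda_1+p/4\big)m\le(1-p/2)m.\tag{A.2}$$

We next estimate the channel. Let $e:=y-\mathcal Du$ and $e':=y-u$. By (10) and (A.1), $[e]_r\le4\delta M\psi(r)$ for $0\le r\le t_1$. Viewing the whole delay as jitter gives, in the same way, $[e']_r\le4\bar\tau M\psi(r)$. Since $t\ge2\hat h$, we have $\psi(t)+\psi(t-h)\le5\hat h^{-\gamma}\psi(t/\hat h)$. With $c_\alpha:=(2\Lambda)^{-\alpha}/160$, it follows that

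$$[\Delta_he]_t\le\frac{\delta}{c_\alpha}\cdot\frac{pm}8,\qquad[\Delta_he']_t\le\frac{\bar\tau}{c_\alpha}\hat h^{\alpha-\gamma}\cdot\frac{pm}8.$$

Set $h_0:=\max(1,\bar\tau/c_\alpha)^{1/(\gamma-\alpha)}$, and choose $L$ so large that $e^{\bar\tau/2L}\le1+(2\Lambda h_0)^{-\alpha}/8$. If $\hat h\le h_0$, we use $y=\mathcal Du+e$, noting that $e^{\bar\tau/2L}\le1+p/8$ and $\delta\le c_\alpha$. If $\hat h>h_0$, we use $y=u+e'$. In both cases, (A.2) gives

$$[\Delta_hy]_t\le(1-p/4)m.$$

Finally, $|\Delta_hv(r)|\le|\Delta_hy(r)|$ for $r\ge h$, and $|\Delta_hv(r)|\le B$ for $r<h$. The latter range contributes at most $B\sqrt L\,e^{-t/4L}$ to $[\Delta_hv]_t$. Since $p\psi(t/\hat h)\ge(2\Lambda t)^{-\alpha}\psi(t)$, there is $C_1$, depending only on $\alpha$ and $\bar\tau$, such that

$$\frac{[\Delta_hv]_t}{\psi(t/\hat h)}\le(1-p/4)M+C_1pB\qquad(\Lambda_1\hat h\le t\le t_1).$$

In this range, $p\ge(2\Lambda t_1)^{-\alpha}$. If $M>8C_1B$, the ratio is therefore uniformly smaller than $M$ there, and $M$ must be the supremum over $t<\Lambda_1\hat h$. In that range, the ratio is at most $2B\sqrt L(1+\Lambda_1)^\gamma$. Hence $M\le CB$ in either case, and (A.1) gives (21). □
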